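# Approachability at Every Differentiable Point of a Generic Multicriteria Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** TenHuisen and Wiecek supported the outcome set of a bicriteria program by a parabola with a finite leading coefficient, assuming that the lower envelope is twice differentiable near the point of support. We study generic smooth programs with $m$ criteria on a compact, locally polyhedral feasible set. For these programs a necessary first-order condition at the point is also sufficient for support with a finite coefficient, provided that the square is replaced by a power $\theta_m>1$. One may take $\theta_2=2$ and, in general, $\theta_m\ge 1+\exp(-Cm^{1/3}\log m)$, whatever the number of variables. For $m\ge512$ we construct an open set of programs with a properly efficient point at which the envelope is differentiable and no exponent above $1+2^{3-m^{1/3}/2}$ works. The best exponent is therefore $1+\exp(-m^{1/3+o(1)})$.

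**Key words:** Multicriteria, nonconvex, augmented Lagrangian, approachable points, generic programs, Łojasiewicz exponent.

## 1. Introduction

Weighted sums miss the nondominated points that lie in a duality gap. TenHuisen and Wiecek (1997) reached such points in bicriteria programs by supporting the outcome set with parabolas. Their Theorem 3.1 assumes a differentiable lower envelope but allows an infinite leading coefficient. Their Theorem 3.2 obtains a finite coefficient by assuming two derivatives on a neighborhood. These hypotheses concern the envelope, which is not known in advance and may be singular even for polynomial data.

The link between such supports and exact augmented Lagrangian duality is due to Rockafellar (1974). General augmenting functions are treated by Rockafellar and Wets (1998, Section 11.K) and Huang and Yang (2003). Tind and Wiecek (1999) applied the quadratic approach to several criteria. Gasimov (2001) reached properly efficient points with conical supports, which have exponent one and are not smooth.

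Three kinds of results provide smooth supports from assumptions on the data. Spingarn and Rockafellar (1979) and Drusvyatskiy *et al.* (2016) established second-order conditions at almost every parameter value, which leaves out the singular levels. Classifications of generic singularities cover every level, but only for a few parameters; see Jongen *et al.* (1986), Davydov and Zakalyukin (1998), and Hamada *et al.* (2025). Effective Łojasiewicz inequalities (Kollár, 1999; Basu and Mohammad-Nezhad, 2024) apply to polynomial data at every level, but their exponents deteriorate exponentially with the number of variables.

This paper treats every level and any number of criteria and variables, for generic smooth criteria on a compact, locally polyhedral set. Theorem 4.1 shows that a first-order condition at one point yields a global support with a finite coefficient and an exponent $\theta_m>1$ depending only on $m$. Theorem 6.1 shows that our bound on $\log(1/(\theta_m-1))$ is optimal up to a factor $\log m$. To our knowledge both results are new for general $m$. The case $m=2$, where the parabola itself suffices, uses the classical one-parameter analysis of Jongen *et al.* (1986). Since we assume generic smooth data, our theorem does not contain Theorem 3.2 of TenHuisen and Wiecek. It weakens their hypothesis on the envelope to a necessary one, and Section 6 shows that genericity cannot then be dropped.

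Section 2 fixes the terminology, and Section 3 bounds the rates that can occur along critical curves. Approachability is proved in Section 4 and applied to duality in Section 5. Section 6 gives the lower bound, and Section 7 concludes.

## 2. Formulations and Definitions

Consider the program

$$\text{MOP:}\quad\text{minimize }\{f_1(x),\dots,f_m(x)\}\quad\text{subject to }x\in X,$$

where $m\ge2$ and $X\subset\mathbb R^n$ is compact. We take $f\in C^\infty(B;\mathbb R^m)$, where $B$ is a closed box containing $X$ in its interior. Fix one criterion $g=f_i$ and collect the other $p=m-1$ in a vector $h$. The *lower envelope* is

$$\operatorname{env}(y)=\min\{g(x):x\in X,\ h(x)=y\},$$

with value $+\infty$ outside $h(X)$. Every efficient point $x^*$ satisfies $g(x^*)=\operatorname{env}(h(x^*))$. Throughout, $R=2m+2$.

DEFINITION 2.1. The set $X$ is *locally polyhedral* if near each of its points a smooth change of coordinates identifies it with a convex polyhedron.

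Polytopes qualify, as do sets given by smooth constraints with linearly independent active gradients.

DEFINITION 2.2. A property holds for *generic* $f$ if it holds on an open set $\mathcal G\subset C^\infty(B;\mathbb R^m)$ such that, for every $f$, we have $f+\pi\in\mathcal G$ for almost every polynomial map $\pi$ of degree at most $R$.

Such a set $\mathcal G$ is dense.

DEFINITION 2.3. Let $\theta>1$, $x^*\in X$ and $\varepsilon=h(x^*)$. The point $x^*$ is *$\theta$-approachable with slope $b\in\mathbb R^p$* if, for some finite $a>0$,

$$g(x)\ge g(x^*)-b\cdot(h(x)-\varepsilon)-a|h(x)-\varepsilon|^\theta\quad\text{for all }x\in X.$$

For $m=\theta=2$ this is $q_i$-approachability with a finite coefficient.

DEFINITION 2.4. The point $x^*$ is *first-order supported with slope $b$* if $g(x^*)=\operatorname{env}(\varepsilon)$ and

$$\operatorname{env}(\varepsilon+y)\ge\operatorname{env}(\varepsilon)-b\cdot y-o(|y|)\quad\text{as }y\to0.$$

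This condition is necessary for $\theta$-approachability. If $g(x^*)=\operatorname{env}(\varepsilon)$ and the envelope is differentiable at $\varepsilon$, it holds exactly for $b=-\nabla\operatorname{env}(\varepsilon)$.

We use the standard facts on semialgebraic sets, including semialgebraic choice and the formula for the dimension of fibers (Bochnak *et al.*, 1998). We also need two more specific results.

**(P)** *Puiseux expansion with parameters* (Pawłucki, 1984). Let $u(\sigma,t)$ be semialgebraic on $U\times(0,1)$, with $U$ open and nonempty. After shrinking $U$ and the interval $(0,1)$ to $(0,t_0)$, either $u\equiv0$ or $u=t^\kappa A(\sigma,t^{1/N})$. Here $\kappa$ is rational, $N$ is a positive integer, $A$ is analytic near $U\times\{0\}$, and $A(\sigma,0)\neq0$. Thus for fixed $\sigma$, as $t\downarrow0$,

$$\partial_\sigma u=t^\kappa\big(\partial_\sigma A(\sigma,0)+o(1)\big)=O(|u|).$$

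**(Q)** *Quantifier elimination* (Basu *et al.*, 2006, Theorem 14.16). Suppose a subset of $\mathbb R^2$ is defined by a formula with $S$ existential variables and polynomials of degree at most $E\ge2$. Then it is a Boolean combination of sign conditions on polynomials of degree at most $E^{CS}$, where $C$ is an absolute constant.

## 3. Rates Along Critical Curves

In this section a *curve* is a semialgebraic germ at $t=0^+$. The *order* of a scalar curve is its leading exponent, with $\operatorname{ord}0=\infty$. For a finite-dimensional space $\mathcal U$ of scalar curves, let $\dim_\gamma\mathcal U$ be its dimension modulo the elements of order greater than $\gamma$. This is also the largest dimension of a subspace whose nonzero elements all have order at most $\gamma$.

For polynomials $\ell$ and $h=(h_1,\dots,h_p)$ of degree at most $R$, put

$$\Phi(t,z)=\ell(x)+\mu\cdot h(x)-\tfrac t2|\mu|^2,\qquad z=(x,\mu).\tag{1}$$

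We shall bound the denominator of the order of a critical value of $\Phi$. The first lemma approximates a curve by a rational map with few arguments. Its greedy selection is modeled on the covering argument of Ruzsa (1999).

LEMMA 3.1. *Let $z=(x,\mu)\to0$ be a curve in $\mathbb R^k\times\mathbb R^p$, let $\kappa>0$, and let $s\ge1$ be an integer. Let $\mathcal W$ be spanned by the polynomials of degree at most three in $x(t)$ and by the products of the $\mu_j(t)$ with polynomials of degree at most two in $x(t)$. Suppose that $\dim_\kappa\mathcal W<\binom{s+3}3$.*

*Then there are a subvector $\xi$ of $z$ with at most $2s$ components and a rational map $Z$ with the following properties. The map $Z$ reproduces the components $\xi$. Its other components are quotients of polynomials of degree at most three, with denominators nonzero along $\xi(t)$. The error $\delta=z-Z(\xi)=(\delta_x,\delta_\mu)$ satisfies*

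$$|\delta|=O(|z|),\qquad|\delta_x|^3+|\delta_x|^2|\delta_\mu|=o(t^\kappa).\tag{2}$$

*Proof.* For an index set $I$, let $e_i(I)$ be the largest order of $x_i-Q/P$, where $P$ and $Q$ are polynomials in $x_I$ of degrees at most two and three, and $P\ne0$ along the curve. The maximum exists because a finite-dimensional space of curves contains only finitely many orders. Clearly $e_i(I)\ge\operatorname{ord}x_i$.

Start with $I_0=\emptyset$. Put $\alpha_j=\min_ie_i(I_j)$, and form $I_{j+1}$ by adding an index that attains the minimum. The $\alpha_j$ are positive and nondecreasing. If $\alpha_j=\infty$ for some $j\le s$, we can take $\delta_x=0$ and approximate $\mu$ by zero. Otherwise put $\alpha=\alpha_s$ and $I=I_s$. The best approximations in terms of $x_I$ give $|\delta_x|=O(t^\alpha)$.

Let $d(j,l)$ be $\dim_{l\alpha}$ of the space of polynomials of degree at most $l$ in $x_{I_j}$. We claim that

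$$d(j+1,l)\ge d(j,l)+d(j,l-1)\qquad(0\le j<s,\ 1\le l\le3).$$

Choose subspaces $\mathcal U'$ and $\mathcal U''$ realizing $d(j,l)$ and $d(j,l-1)$, and let $i$ be the index added to $I_j$. Suppose that $x_iP-Q$ has order greater than $l\alpha$, with $P\in\mathcal U''$ and $Q\in\mathcal U'$. If $P\ne0$, then $\operatorname{ord}(x_i-Q/P)>\alpha\ge e_i(I_j)$, which is impossible. Hence $P=0$, and then $Q=0$. This proves the claim.

Since $d(0,l)=d(j,0)=1$, we obtain $d(s,l)\ge\binom{s+l}l$. The case $l=3$ and the hypothesis give $3\alpha>\kappa$.

If $2\alpha>\kappa$, approximate $\mu$ by zero. Otherwise let $\mathcal U$ realize $d(s,2)$. Choose a maximal set $J$ such that

$$\operatorname{ord}\Big(P_0+\sum_{j\in J}\mu_jP_j\Big)\le\kappa$$

whenever $P_0,P_j\in\mathcal U$ are not all zero. The empty set has this property. We have $(|J|+1)\binom{s+2}2\le\dim_\kappa\mathcal W$, so $|J|\le s$.

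For $j\notin J$, maximality gives a relation $\operatorname{ord}(\mu_jP-Q)>\kappa$. Here $0\neq P\in\mathcal U$, and $Q$ has degree at most three in $\xi=(x_I,\mu_J)$. Thus $\operatorname{ord}(\mu_j-Q/P)>\kappa-2\alpha$. Approximate $\mu_j$ by the better of $Q/P$ and zero. Then (2) holds. ■

The next proof uses two known ideas: approximate critical values form a thin set (Kurdyka *et al.*, 2000), and a few quadratic conditions in many variables have low complexity (Barvinok, 1993; Grigoriev and Pasechnik, 2005).

LEMMA 3.2. *Let $z\to0$ be a curve in $\mathbb R^k\times\mathbb R^p$ that satisfies the conclusion of Lemma 3.1, and put $M=k+p$. Suppose that, for some $c_0>0$,*

$$\Phi(t,z)=-c_0t^\kappa(1+o(1)),\qquad|z|\,|\nabla_z\Phi(t,z)|=o(t^\kappa).\tag{3}$$

*Then the denominator of $\kappa$ is at most $(RM)^{Cs}$, with $C$ absolute.*

*Proof.* Let $T(t,\zeta,\delta)$ be the Taylor polynomial of degree two of $\delta\mapsto\Phi(t,\zeta+\delta)$. Every monomial of $\Phi(t,\zeta+\delta)-T$ has degree at least three in $\delta$ and at most one in $\delta_\mu$. Take $\zeta=Z(\xi(t))$ and $\delta=\delta(t)$. By (2) and (3), $T=-c_0t^\kappa(1+o(1))$ and

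$$|\zeta|\,|\nabla_\zeta T|+|\delta_x|\,|\nabla_{\delta_x}T|+|\delta_\mu|\,|\nabla_{\delta_\mu}T|=o(t^\kappa).\tag{4}$$

For $\eta>0$, let $\Sigma_\eta$ be the set of pairs $t,v>0$ for which there are $\xi$ in the domain of $Z$ and points $\delta^1,\dots,\delta^{2M}\in\mathbb R^M$ such that

$$\begin{gathered}
|\overline T+v|<\eta v,\qquad|\zeta|^2\,\big|\Pi\,\overline{\nabla_\zeta T}\big|^2<\eta^2v^2,\\
\overline{|\delta_x|^2}\cdot\overline{|\nabla_{\delta_x}T|^2}<\eta^2v^2,\qquad
\overline{|\delta_\mu|^2}\cdot\overline{|\nabla_{\delta_\mu}T|^2}<\eta^2v^2.
\end{gathered}\tag{5}$$

Here $\zeta=Z(\xi)$, a bar denotes the average over the $2M$ points, and $\Pi$ is the orthogonal projection onto the range of $DZ(\xi)$. The matrix $DZ$ has full column rank, so $\Pi$ is rational in $\xi$. Taking all the points equal to $\delta(t)$ shows, by (4), that

$$(t,c_0t^\kappa)\in\Sigma_\eta\quad\text{for every }\eta>0\text{ and all small }t.\tag{6}$$

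*Step 1: $\Sigma_\eta$ has low degree.* The points enter (5) only through the averages of

$$1,\quad T,\quad|\delta_x|^2,\quad|\delta_\mu|^2,\quad|\nabla_{\delta_x}T|^2,\quad|\nabla_{\delta_\mu}T|^2,\quad DZ^{\mathsf T}\nabla_\zeta T.$$

These are at most $2s+6$ scalar polynomials of degree at most two in $\delta$. Their averages have the form $\langle A_j,Y\rangle$. The matrices $A_j$ are symmetric and rational in $(t,\xi)$, and $Y$ is the average of $(1,\delta)(1,\delta)^{\mathsf T}$.

Every positive definite $Y$ with $Y_{00}=1$ arises from $2M$ points. Indeed, if its mean is $\bar\delta$ and its covariance is $V$, take the points $\bar\delta\pm\sqrt M\,V^{1/2}e_i$.

Conversely, suppose that (5) holds. The inequalities are strict, so we may perturb $Y$ to be positive definite, keeping $Y_{00}=1$. Now maximize the determinant over the positive semidefinite matrices with the same values $\langle A_j,Y\rangle$. This set is compact because these values fix the trace. The maximizer is positive definite, and the multiplier rule for $\log\det$ gives $Y^{-1}=\sum_j\omega_jA_j$.

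Hence $(t,v)\in\Sigma_\eta$ if and only if there are $\xi$ and $\omega$ such that $\sum_j\omega_jA_j$ is positive definite and its inverse $Y$ satisfies $Y_{00}=1$ and (5). This formula has at most $4s+6$ existential variables. Express definiteness by principal minors, use Cramer's rule, and clear denominators. The resulting degrees are bounded by a fixed power of $RM$. By (Q), $\Sigma_\eta$ is described by polynomials of degree at most $D=(RM)^{Cs}$, for every $\eta$.

*Step 2: the denominator of $\kappa$ is at most $D$.* Suppose not. Then the numbers $i+j\kappa$, for integers $0\le i,j\le D$, are distinct. The sign for small $t$ of a polynomial of degree at most $D$ at $(t,ct^\kappa)$ is therefore determined by one monomial, and it does not depend on $c>0$. So (6) holds with any $c>0$ in place of $c_0$.

It follows that the semialgebraic function $\eta^*(c,t)=\inf\{\eta:(t,ct^\kappa)\in\Sigma_\eta\}$ tends to zero with $t$, for each $c$. Choose $\xi(c,t)$ and $\delta^i(c,t)$ semialgebraically so that (5) holds with $v=ct^\kappa$ and $\eta=\eta^*+t$. Apply (P), with parameter $c$, to $\overline T$ and to all components of $\xi$, $\zeta$ and the $\delta^i$.

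Since $\overline T=-ct^\kappa(1+o(1))$ for each $c$, we get $\partial_c\overline T=-t^\kappa(1+o(1))$. On the other hand,

$$\partial_c\overline T=\overline{\nabla_\zeta T}\cdot\partial_c\zeta+\overline{\nabla_{\delta_x}T\cdot\partial_c\delta_x}+\overline{\nabla_{\delta_\mu}T\cdot\partial_c\delta_\mu}.$$

The vector $\partial_c\zeta$ lies in the range of $DZ$ and is $O(|\zeta|)$. Likewise $\partial_c\delta^i_x=O(|\delta^i_x|)$ and $\partial_c\delta^i_\mu=O(|\delta^i_\mu|)$. By (5) and the Cauchy–Schwarz inequality, the right side is $o(t^\kappa)$. This is a contradiction. ■

THEOREM 3.1. *There are integers $D(m)\le\exp(Cm^{1/3}\log m)$, with $C$ absolute, for which the following holds in any number of variables. Let $z=(x,\mu)$ be a curve with $x\to0$, $\nabla_z\Phi(t,z)=0$ and $\Phi(t,z)=-v(t)$, where $v>0$ has order $\kappa>1$. Let $\mathcal V$ consist of the curves*

$$\varphi(x(t))+\mu(t)\cdot\chi(x(t)),$$

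*where $\varphi$ and $\chi$ are polynomial of degree at most $R$, vanish at zero, and $D\varphi(0)=0$. If $\dim_\kappa\mathcal V\le m$, then the denominator of $\kappa$ is at most $D(m)$.*

*Proof.* Differentiating along the curve gives $|\mu|^2=2v'(t)\asymp t^{\kappa-1}$. In particular $z\to0$.

Let $z_*$ be a component of $z$ of least order. For every linear form $\lambda$, the product $z_*\lambda(x)$ belongs to $\mathcal V$. The forms for which this product is $o(t^\kappa)$ thus have codimension at most $m$. We can therefore choose linear coordinates $x=(x',x'')$ with $x'\in\mathbb R^k$, $k\le m$, and $|x''|=o(t^\kappa/|z|)$.

Restrict $\Phi$ to $x''=0$ and consider the curve $(x',\mu)$. Since $z$ was critical, the new gradient is $O(|x''|)$, and the value changes by $O(|x''|^2)=o(t^\kappa)$. Hence (3) holds.

The space $\mathcal W$ of the new curve lies in the sum of $\mathcal V$ and the span of $1$, $x'$ and $\mu$. Thus $\dim_\kappa\mathcal W\le m+1+k+p\le3m$. The least $s$ with $\binom{s+3}3>3m$ satisfies $s^3\le18m$. Lemmas 3.1 and 3.2 apply with this $s$ and with $M<2m$. ■

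## 4. Approachability

Put $\theta_2=2$, and put $\theta_m=1+1/(2D(m)+1)$ for $m\ge3$. After enlarging the absolute constant,

$$\theta_m\ge1+\exp(-Cm^{1/3}\log m).\tag{7}$$

We first work near the origin of a convex polyhedral cone $\mathcal K\ne\{0\}$ in $\mathbb R^n$. Let $L$ be its lineality space and $d=\dim L$. Let $\mathcal P$ be the space of polynomial pairs $(\ell,h)$ of degree at most $R$ that vanish at zero. For a smooth pair vanishing at zero, consider three conditions on $\mathcal K$:

- **(F)** for every $\gamma>0$, $\ell\ge-\gamma|h|$ near zero;
- **(G)** for some $c>0$, $\ell+|h|\ge c|x|^{m+1}$ near zero;
- **(S)** for some $a>0$, $\ell\ge-a|h|^{\theta_m}$ near zero.

Each defines a semialgebraic subset of $\mathcal P$. Condition (F) implies that $D\ell(0)$ is nonnegative on $\mathcal K$ and vanishes on $L$.

The first lemma is an auxiliary finite determinacy estimate, in the spirit of Kuo (1972).

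LEMMA 4.1. *Let $\mathcal B_1\subset\mathcal P$ consist of the pairs with $D\ell(0)|_L=0$ and*

$$\psi(t):=\min\{\ell(x)+|h(x)|:x\in\mathcal K,\ |x|=t\}=o(t^{m+1}).$$

*Then $\mathcal B_1$ has codimension at least $d+m$.*

*Proof.* The condition on $D\ell(0)$ has codimension $d$. It suffices to show that each fiber of $\mathcal B_1$, with $h$ and $D\ell(0)$ fixed, has codimension at least $m$.

Parametrize a cell of maximal dimension in such a fiber by $\sigma$. Apply (P) to $\psi(\sigma,t)$, and fix $\sigma_0$ in the resulting open set. Let $x(t)$ be a curve of minimizers for $\sigma_0$, and put $w=\lim x(t)/t$.

We have $\psi(\sigma,t)\le\ell_\sigma(x(t))+|h(x(t))|$, with equality at $\sigma_0$. The two sides therefore have the same derivative there. Hence every tangent vector $\varphi$ to the cell satisfies

$$\varphi(x(t))=O(|\psi(\sigma_0,t)|)=o(t^{m+1}).$$

No nonzero element of the $m$-dimensional space spanned by $(w\cdot x)^2,\dots,(w\cdot x)^{m+1}$ has this property. ■

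LEMMA 4.2. *Let $m\ge3$. The set $\mathcal B_2\subset\mathcal P$ of pairs that satisfy (F) and (G) but not (S) has codimension at least $d+m$.*

*Proof.* Suppose not. Then some fiber of $\mathcal B_2$ with $D\ell(0)$ fixed contains a cell of codimension at most $m-1$ in the corresponding affine space. Parametrize the cell by $\sigma$. After shrinking it, we may assume that (G) holds on one ball $|x|\le\rho$ for all $\sigma$, with $c$ depending on $\sigma$. Define

$$v(\sigma,t)=-\min\Big\{\ell_\sigma(x)+\frac{|h_\sigma(x)|^2}{2t}:x\in\mathcal K,\ |x|\le\rho\Big\}.$$

Since (S) fails, $v>0$. Apply (P) to $v$ and fix $\sigma_0$ in the resulting open set. Let $x(t)$ be a curve of minimizers for $\sigma_0$, put $\mu(t)=h(x(t))/t$, and let $\kappa$ be the order of $v$.

At the minimizers $\ell<0$ and $|h|^2=O(t)$, so (G) gives $x(t)\to0$. For every $\gamma>0$, (F) then gives $v\le\gamma^2t/2$ for small $t$. Thus $\kappa>1$.

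The curve $x(t)$ eventually lies in the relative interior of one face of $\mathcal K$. Restrict $\ell$ and $h$ to the span of this face. Then $(x,\mu)$ is a critical curve of (1) with value $-v$.

As in Lemma 4.1, differentiation at $\sigma_0$ shows that every tangent vector $(\varphi,\chi)$ to the cell satisfies

$$\varphi(x(t))+\mu(t)\cdot\chi(x(t))=-\partial_\sigma v=O(t^\kappa).$$

So $\mathcal V$ has dimension at most $m-1$ modulo $O(t^\kappa)$, and hence $\dim_\kappa\mathcal V\le m$. Theorem 3.1 now yields $\kappa\ge1+1/D(m)$.

For $x\in\mathcal K$ near zero and small $t$, we have $\ell(x)\ge-Ct^\kappa-|h(x)|^2/(2t)$. Take $t=|h(x)|^{2/(\kappa+1)}$, or let $t\downarrow0$ if $h(x)=0$. This gives

$$\ell\ge-a|h|^{2\kappa/(\kappa+1)}.$$

The exponent is at least $\theta_m$, so (S) holds. This is a contradiction. ■

LEMMA 4.3. *For every $m\ge2$ there is a closed semialgebraic set $\mathcal B(\mathcal K)\subset\mathcal P$, of codimension at least $d+1$, with the following property. Let $(g,h)$ be a smooth pair that vanishes at zero and whose Taylor polynomial of degree $R$ is not in $\mathcal B(\mathcal K)$. Then for every $b\in\mathbb R^p$ and $\ell=g+b\cdot h$, condition (F) implies (S).*

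*Proof.* Taking closures does not change the dimension of a semialgebraic set, so we need not check closedness.

*Case 1 ($m\ge3$).* Exclude all pairs $(\ell-b\cdot h,h)$ with $(\ell,h)\in\mathcal B_1\cup\mathcal B_2$ and $b\in\mathbb R^p$. They form a set of codimension at least $d+m-p=d+1$.

Suppose that $(\ell,h)$ satisfies (F). Its Taylor polynomial $(\tilde\ell,\tilde h)$ lies outside $\mathcal B_1\cup\mathcal B_2$. Since $\ell+|h|\ge0$ near zero, the function $\psi$ of the Taylor polynomial satisfies $\psi(t)\ge-O(t^{R+1})$. The limit of $\psi(t)/t^{m+1}$ exists in $[0,\infty]$, and it is nonzero by the definition of $\mathcal B_1$. Thus both pairs satisfy (G).

Where $\tilde\ell<0$, condition (G) shows that the Taylor remainders are $O(|\tilde h|^2)$. Hence (F) passes to $(\tilde\ell,\tilde h)$, and this pair satisfies (S) by the definition of $\mathcal B_2$. Where $\ell<0$, the remainders are likewise $O(|h|^2)$. Hence (S) passes back to $(\ell,h)$.

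*Case 2 ($m=2$).* Assume (F). Let $Q$ be the Hessian of $\ell$ at zero, let $F=\mathcal K\cap\ker D\ell(0)$, which is a face of $\mathcal K$, and let $\mathcal C=F\cap\ker Dh(0)$.

It suffices to prove that $Q$ is positive on $\mathcal C\setminus\{0\}$. Indeed, if (S) fails, there are $x_j\to0$ in $\mathcal K$ with $\ell(x_j)<-jh(x_j)^2$. Since $D\ell(0)\ge0$ on $\mathcal K$, we have $h(x_j)=o(|x_j|)$. Any limit $w$ of $x_j/|x_j|$ then lies in $\mathcal C$ and satisfies $Q(w,w)\le0$.

Exclude the pairs whose derivative has rank at most one on the span of a face of dimension at least $d+2$. They have codimension at least $d+1$. We may thus assume $\dim F\le d+1$. If $d=0$, also exclude the pairs whose derivative vanishes on an edge. Then $\mathcal C=\{0\}$, and we are done.

If $d\ge1$, exclude the pairs whose derivative vanishes on $L$, which have codimension $2d$. Then $Dh(0)e\ne0$ for some $e\in L$, and $b$ is determined by the linear part of $(g,h)$. For $w\in\mathcal C$, the implicit function theorem gives a curve $\tau w+\beta(\tau)e$ on which $h=0$, with $\beta(\tau)=\beta_2\tau^2+O(\tau^3)$. It lies in $\mathcal K$ for $\tau\ge0$, and for both signs of $\tau$ if $w\in L$. By (F), $\ell\ge0$ along this part of the curve, so $Q(w,w)\ge0$. The cone $\mathcal C$ is a subspace or a half-subspace, so $Q$ is positive semidefinite on its span.

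If $\dim F=d+1$, the rank condition on $F$ has codimension $d$, and degeneracy of $Q$ on the span of $\mathcal C$ adds one. We exclude these pairs.

If $F=L$, the rank condition has codimension $d-1$. A kernel of $Q|_{\mathcal C}$ of dimension at least two adds at least three, and we exclude this as well. A kernel $\mathbb Rw$ of dimension one adds one. It also forces the cubic coefficient of $\ell$ along the curve to vanish:

$$\tfrac16D^3\ell(0)(w,w,w)+\beta_2Q(w,e)=0.$$

This is a further condition on the cubic part of $g$, which brings the codimension to $d+1$. After this last exclusion, $Q$ is positive on $\mathcal C\setminus\{0\}$. ■

THEOREM 4.1. *Let $X\subset\mathbb R^n$ be compact and locally polyhedral. For generic $f$, every point that is first-order supported with slope $b$ is $\theta_m$-approachable with slope $b$. The exponent satisfies $\theta_2=2$ and (7), and it depends on neither $n$ nor $X$.*

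*Proof.* Isolated points of $X$ need no argument. Cover the rest of $X$ by finitely many compact sets, each inside a chart in which $X$ is a polyhedron. For a closed face $S$ of such a polyhedron, let $\mathcal K_S$ be the tangent cone at its relative interior points. The lineality space of $\mathcal K_S$ has dimension $\dim S$.

Let $\mathcal G$ consist of the $f$ with the following property. In each chart, for each $S$ and each point of $S$ in the compact set, the Taylor polynomial of degree $R$, with its constant term removed, avoids $\mathcal B(\mathcal K_S)$. By compactness, $\mathcal G$ is open.

Fix $f$. At each point, the map from a polynomial $\pi$ of degree at most $R$ to the Taylor polynomial of $f+\pi$ is an affine isomorphism modulo constants. It depends smoothly on the point. The exceptional $\pi$ therefore lie, modulo constants, in finitely many smooth images of subsets of $S\times\mathcal B(\mathcal K_S)$. These products have dimension less than $\dim\mathcal P$, so the images have measure zero. Thus $\mathcal G$ meets Definition 2.2.

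Now let $f\in\mathcal G$, let $x^*$ be first-order supported with slope $b$, and put

$$\ell=g-g(x^*)+b\cdot(h-\varepsilon).$$

Then $\ell\ge0$ on $X$ where $h=\varepsilon$, and $\ell\ge-o(|h-\varepsilon|)$ on $X$ as $h\to\varepsilon$. Near a point with $h=\varepsilon$ and $\ell=0$, Lemma 4.3 gives $\ell\ge-a|h-\varepsilon|^{\theta_m}$ for some finite $a$. At any other point of $X$, either $h\ne\varepsilon$ or $\ell>0$, so the same local inequality holds trivially. Compactness of $X$ gives a single $a$. ■

COROLLARY 4.1. *Let $X$ be compact and locally polyhedral, and let $f$ be generic. Every efficient point at whose level the envelope is differentiable is $\theta_m$-approachable. If $m=2$, a point is $q_i$-approachable with a finite coefficient if and only if it is first-order supported.*

## 5. A Power Lagrangian Approach

Define

$$PL(x,a,b,\varepsilon)=g(x)+b\cdot(h(x)-\varepsilon)+a|h(x)-\varepsilon|^{\theta_m}.$$

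This function is continuously differentiable in $x$. Let $QL$ be the same expression with exponent two. For fixed $b$ and $\varepsilon\in h(X)$, the gap left by the quadratic Lagrangian is

$$\Delta(a)=\operatorname{env}(\varepsilon)-\min_{x\in X}QL(x,a,b,\varepsilon)\ge0.$$

THEOREM 5.1. *Let $X$ be compact and locally polyhedral, and let $f$ be generic. For any $x^*\in X$ with $h(x^*)=\varepsilon$ and $g(x^*)=\operatorname{env}(\varepsilon)$, and any $b$, the following are equivalent:*

i. *$x^*$ is first-order supported with slope $b$;*

ii. *for all large $a$, the minimizers of $PL(\cdot,a,b,\varepsilon)$ over $X$ are exactly the points with outcome $f(x^*)$;*

iii. *$\Delta(a)=O(a^{-\theta_m/(2-\theta_m)})$ if $m\ge3$, and $\Delta(a)=0$ for large $a$ if $m=2$;*

iv. *$\Delta(a)=o(1/a)$ as $a\to\infty$.*

*Proof.* If (i) holds, Theorem 4.1 gives a coefficient $a_0$, and (ii) holds for every $a>a_0$.

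If (ii) holds with coefficient $a_1$, then $\Delta(a)\le\sup_{r\ge0}(a_1r^{\theta_m}-ar^2)$. This gives (iii). Statement (iii) implies (iv) because $\theta_m>1$.

Finally, for all $y$ and $a$,

$$\operatorname{env}(\varepsilon+y)\ge\operatorname{env}(\varepsilon)-b\cdot y-a|y|^2-\Delta(a).$$

Assume (iv) and take $a=\gamma/|y|$. The last two terms are then $-\gamma|y|-o(|y|)$. Since $\gamma>0$ is arbitrary, (i) follows. ■

## 6. Example

Genericity cannot be omitted. For odd $k$, take $h=x^k$ and $g=-x^k-x^{k+1}$ on $[-\frac12,\frac12]$. The envelope $-y-|y|^{1+1/k}$ is continuously differentiable near zero, but $x=0$ is not $\theta$-approachable for any $\theta>1+1/k$.

With more criteria, exponents very close to one survive all small perturbations. The construction uses a chain of quadratic relations, a device familiar from lower bounds for Łojasiewicz exponents (see Kollár, 1999). The chain is arranged so that $O(k^3)$ additional criteria make it stable.

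THEOREM 6.1. *Let $k\ge2$, $m\ge8(k+2)^3$, $n=m-1$, $X=[-1,1]^n$ and $B=[-3,3]^n$. There is a nonempty open set of maps $f$, each of which has a properly efficient point $x^*$ in the interior of $X$ such that*

i. *the envelope is finite near $\varepsilon=h(x^*)$ and differentiable at $\varepsilon$;*

ii. *$x^*$ is not $\theta$-approachable for any $\theta>1+2^{-k}$.*

*Proof.* Write $x=(u,z)$, with $z=(z_0,\dots,z_k)\in\mathbb C^{k+1}$ and $u\in\mathbb R^\nu$, where $\nu=m-2k-3$. Put

$$H^0_0=z_0^3,\qquad H^0_1=z_1^2,\qquad H^0_j=z_j^2-z_{j-1}z_0\quad(2\le j\le k),\qquad G^0=\operatorname{Re}z_k^3.$$

To $G^0$ and to both real components of $H^0_0$, add all monomials of degrees one to three in the real coordinates of $z$. To both real components of each other $H_j^0$, add all monomials of degrees one and two. Multiply each added monomial by its own coordinate of $u$. The number of coordinates used is

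$$3\Big[\tbinom{2k+5}3-1\Big]+2k\Big[\tbinom{2k+4}2-1\Big]=(k+2)(2k+3)(4k+5)-2k-3\le\nu.$$

Call the resulting functions $G$ and $H$.

Let $(h,\tilde g)$ be any smooth map sufficiently close to $((u,H),G)$ in $C^5(B)$. The criteria are $h$ and $g=\tilde g-K\sum_jh_j$, with a constant $K$ fixed below. These maps form an open set.

Take the first $\nu$ components of $h$ as new coordinates $u$. Then again $h=(u,H)$ and $\tilde g=G$, where $H$ and $G$ now denote small $C^5$ perturbations on $[-2,2]^\nu\times[-1,1]^{2k+2}$. This box contains $X$, and $X$ contains $[-\frac12,\frac12]^\nu\times[-1,1]^{2k+2}$.

Consider the Taylor coefficients at $z=0$ of $H-H^0$ and $G-G^0$ that correspond to the added monomials. As a function of $u$, they are $C^1$-close to a coordinate projection. They therefore all vanish at some $u^*$ near zero. Put $x^*=(u^*,0)$, and subtract small constants so that $H$ and $G$ vanish there. Given $\gamma>0$, a small enough perturbation satisfies

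$$\begin{gathered}
|H_0(u^*,z)-H_0^0(z)|+|G(u^*,z)-G^0(z)|\le\gamma|z|^4,\\
|H_j(u^*,z)-H_j^0(z)|\le\gamma|z|^3\qquad(1\le j\le k).
\end{gathered}\tag{8}$$

Below, $C$ denotes constants that depend only on $k$ and $m$. For $x\in X$, put $y=h(x)-\varepsilon$ and $Y=|y|+\gamma|z|^3$. Since $|u-u^*|\le|y|$, (8) gives $|H^0(z)|\le CY$.

Let $w_0=1/3$ and $w_j=(1+2^{-j})/3$ for $j\ge1$. Then $w_1=1/2$, and $2w_j=w_{j-1}+w_0$ for $j\ge2$. Induction along the chain gives $|z_j|\le CY^{w_j}$. In particular $|z|^3\le CY$, so $Y\le2|y|$ when $\gamma$ is small. With $\beta=\nabla_uG(u^*,0)$, it follows that on $X$

$$\begin{aligned}
|G(u,z)-\beta\cdot(u-u^*)|&\le|z_k|^3+\gamma|z|^4+C|u-u^*|\big(|z|+|u-u^*|\big)\\
&\le C|y|^{1+2^{-k}}.
\end{aligned}\tag{9}$$

*Proper efficiency.* By (9), $|G|\le C_1\|y\|_\infty$ on $X$, uniformly over the perturbations. Take $K=2C_1$. Either $\max_jy_j\ge\|y\|_\infty/(4p)$, or $\sum_jy_j\le-\frac34\|y\|_\infty$. In the second case $g(x)-g(x^*)\ge\frac K4\|y\|_\infty$. Hence, for some $c>0$,

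$$\max_j\big(f_j(x)-f_j(x^*)\big)\ge c\,|f(x)-f(x^*)|\quad\text{on }X.$$

Thus $x^*$ is efficient and its trade-offs are bounded.

*Proof of (i).* The holomorphic map $H^0$ vanishes only at zero, so it has positive degree on the unit ball. For $u$ near $u^*$, the map $H(u,\cdot)$ is uniformly close to $H^0$ and has the same degree. Therefore $h(X)$ contains a neighborhood of $\varepsilon$. By (9), the envelope differs from an affine function by $O(|y|^{1+2^{-k}})$, and the two agree at $\varepsilon$.

*Proof of (ii).* By (i), the slope of any support is $-\nabla\operatorname{env}(\varepsilon)$. Approachability would thus give

$$G(u,z)-\beta\cdot(u-u^*)\ge-a|y|^\theta.$$

Take $u=u^*$, $z_j=\tau^{w_j}$ for $j<k$, and $z_k=-\tau^{w_k}$. Then $H^0(z)=(\tau,\tau,0,\dots,0)$. By (8),

$$|y|=O(\tau),\qquad G=-\tau^{1+2^{-k}}+O(\tau^{4/3}).$$

Since $1+2^{-k}<4/3$, letting $\tau\downarrow0$ shows that $\theta\le1+2^{-k}$. ■

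COROLLARY 6.1. *Let $\theta^*(m)$ be the supremum of the exponents in $(1,2]$ for which the assertion of Theorem 4.1 holds for all $n$ and all compact, locally polyhedral $X$. Then $\theta^*(2)=2$, and for $m\ge512$,*

$$\exp(-Cm^{1/3}\log m)\le\theta^*(m)-1\le2^{\,3-m^{1/3}/2}.$$

*Proof.* Combine Theorem 4.1 with Theorem 6.1 for $k=\lfloor m^{1/3}/2\rfloor-2$. The open set of Theorem 6.1 meets every dense set. ■

## 7. Conclusions

For generic smooth programs on compact, locally polyhedral sets, a first-order condition at one point characterizes approachability with a finite coefficient. With two criteria the quadratic Lagrangian generates every such point. With $m$ criteria a continuously differentiable power Lagrangian does so, and the best exponent valid in all dimensions is $1+\exp(-m^{1/3+o(1)})$.

The cube root has the same source in both bounds. A critical curve that needs $s$ parameters for its approximation imposes on the order of $s^3$ conditions on the data, while a generic program with $m$ criteria can meet only $O(m)$ of them.

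We have not removed the factor $\log m$ between the two bounds, and we have not determined $\theta^*(m)$ exactly for any $m\ge3$. The coefficient $a$ depends on the point, and the proofs give no estimate for it.
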